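# Approximating the Principal's Problems in Incomplete Cooperative Games: Guarantees and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When coalition values are missing from a cooperative game, the players' most optimistic Shapley claims add up to more than the grand coalition is worth. A principal with a prior over superadditive $n$-player games may reveal $t$ values to shrink this *utopian gap*. Úradník et al. posed the problem, and gave a doubly exponential exact algorithm and a greedy heuristic with a guarantee for $n\le4$. We determine, up to polylogarithmic factors, how well the largest expected reduction of the gap can be approximated in time $2^{\mathrm{poly}(n)}$. The lower bounds assume the randomized Exponential Time Hypothesis. (i) For every superadditive prior and every budget, the greedy algorithm with exact expectations is an $O(\sqrt n)$-approximation for the offline problem. (ii) Ratio $\sqrt n/\log^8n$ is unattainable in this time, even for supermodular priors, and ratio $n^{1/2-\varepsilon}$ requires doubly exponential time. (iii) For the online problem with the budget held fixed, the best ratio is $n$ up to polylogarithmic factors. Even when some policy removes 99% of the gap, no such algorithm can guarantee to remove more than an $O(\log^2 n/n)$ fraction.

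## 1 Introduction

Cooperative games are a standard tool for dividing jointly created value, whether among firms or among the features of a learned model [12]. A game assigns a number to each of exponentially many coalitions, and each number may cost an experiment. In practice, most of them stay unknown.

Úradník, Sychrovský, Černý and Černý [21] proposed a way to measure the resulting disagreement. Each player completes the game in the superadditive way that maximizes their own Shapley value. The *utopian gap* is the excess of these claims over the value available. A *principal*, who knows the distribution of the game, reveals a limited number of values to make the gap small. She fixes her choices in advance in the *offline* problem, and reacts to what she sees in the *online* problem.

That work leaves open whether the principal can choose well. Its exact offline algorithm searches all families of coalitions, which its authors estimate would take over a century for six players. Its greedy algorithm did almost as well in their experiments. The classical analysis of greedy algorithms [14], however, needs the gap to be supermodular in the revealed family. They proved this for at most four players and showed that it fails from five on. For the online problem they used reinforcement learning, and they listed regret guarantees as future work.

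We answer this question for both problems. As in [14], performance is measured by the *reduction* of the gap. Algorithms may take time $2^{\mathrm{poly}(n)}$, since a single game already has $2^n$ entries.

| Problem | Ratio achieved for all superadditive priors | Ratio excluded for supermodular priors, under randomized ETH |
|---|---|---|
| Offline | $O(\sqrt n)$ | $\sqrt n/\log^8 n$ |
| Online, same budget | $O(n)$ | $o(n/\log^2n)$ |

Both guarantees are achieved by the greedy rule of [21]. Under the hypothesis, that rule therefore has the best possible worst-case ratio, up to polylogarithmic factors.

### 1.1 Organization and Contributions

Section 2 recalls the model. Section 3 writes the reduction of the gap as an average of set packing problems, and derives two inequalities that take the place of supermodularity. They give a *square law*: if the best $t$ coalitions remove a fraction $x$ of the gap, the greedy algorithm removes at least $x^2/(48\log 2t)$. They also give the $O(\sqrt n)$ ratio (Theorem 6).

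Two further guarantees follow. A principal facing a fixed sequence of games, with no prior, attains the same ratio up to vanishing regret. For a uniform prior on $\kappa$ games, ratio $O(\sqrt n)$ is attainable against the best online policy if the budget may grow by a factor $1+\sqrt n\ln\kappa$.

Section 4 states the conditional lower bounds (Theorems 9 and 11), whose full proofs are in Appendices A and B. All results concern the worst case, and we have not optimized the constants.

### 1.2 Related Work

The closest work is [21], which builds on the lower and upper games of Masuya and Inuiguchi [13]. Černý et al. [3] carry the framework over to subadditive set functions. We know of no earlier approximation guarantee for general $n$, and of no hardness result, for either principal's problem.

Greedy algorithms without submodularity are often analyzed through the submodularity ratio [4]. Our exchange argument is closer to those used for two-stage submodular maximization [2, 18]. The regret bound uses the scheme of Streeter and Golovin [19], and the online policy uses generalized binary search [5].

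The ratio $\sqrt n$ is familiar from set packing [9, 11]. The hardness of that problem does not help here, because set packing is solvable exactly in time $2^{O(n)}$. Our offline reduction instead places a formula much larger than $n$ in the prior. It uses multi-prover systems in the manner of Feige [7], and crossing partitions of the kind used by Nisan [15]. Our online reduction hides a function behind a symmetric one, as in [20], and makes early queries valuable only as information, as in [8].

## 2 Preliminaries

Throughout, $N=\{1,\dots,n\}$ with $n\ge4$, $\log$ is binary, and $x_+=\max\{x,0\}$.

**Definition 1.** A *game* is a function $v\colon2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *superadditive* if $v(S)+v(T)\le v(S\cup T)$ for disjoint $S,T$. A set function is *supermodular* if each marginal contribution $v(S\cup\{i\})-v(S)$ is non-decreasing in $S\subseteq N\setminus\{i\}$.

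Supermodular games are superadditive. The values on $\mathcal K_0=\{\emptyset,N\}\cup\{\{i\}:i\in N\}$ are known from the start. Let $\mathcal U=2^N\setminus\mathcal K_0$.

**Definition 2.** For superadditive $v$ and $\mathcal K\subseteq\mathcal U$, the *utopian gap* is
$$\mathcal G_v(\mathcal K)=\sum_{i\in N}\max_w\phi_i(w)-v(N).$$
Here $\phi$ is the Shapley value [17], and $w$ ranges over the superadditive games that agree with $v$ on $\mathcal K\cup\mathcal K_0$.

Subtracting an additive game does not change the gap, so we normalize all games to have $v(\{i\})=0$. They are then non-negative and non-decreasing. The *lower game* $\underline v_{\mathcal K}(S)$ is the largest total value of pairwise disjoint members of $\mathcal K\cup\mathcal K_0$ inside $S$. The *upper game* is
$$\overline v_{\mathcal K}(S)=\min\{v(T)-\underline v_{\mathcal K}(T\setminus S):S\subseteq T\in\mathcal K\cup\mathcal K_0\}.$$
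They satisfy $\underline v_{\mathcal K}\le v\le\overline v_{\mathcal K}$. We rely on the following known formula.

**Proposition 1** ([21]). *With $\alpha_S=\binom n{|S|}^{-1}$,*
$$\mathcal G_v(\mathcal K)=\sum_{S\in\mathcal U}\alpha_S\big(\overline v_{\mathcal K}(S)-\underline v_{\mathcal K}(S)\big).$$

In particular, $\mathcal G_v(\emptyset)=(n-2)v(N)$. Define the *reduction* and its increments by
$$R_v(\mathcal K)=\mathcal G_v(\emptyset)-\mathcal G_v(\mathcal K),\qquad R_v(T\mid\mathcal K)=R_v(\mathcal K\cup\{T\})-R_v(\mathcal K).$$

**Definition 3.** Let $v$ be drawn from a prior over superadditive games with $0<V:=\mathbb E\,v(N)<\infty$, and let $1\le t\le|\mathcal U|$. The *offline problem* is to maximize $\mathbb E R_v(\mathcal K)$ over fixed families with $|\mathcal K|\le t$. In the *online problem*, each of the $t$ coalitions may depend on the values seen so far. The optima are $\mathrm{OPT}_{\rm off}$ and $\mathrm{OPT}_{\rm on}$.

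The optimal solutions are exactly those that minimize the expected gap. A solution *removes a fraction $x$* of the gap if its expected reduction is $x(n-2)V$. A possibly randomized algorithm has *ratio $\rho$* if its expected reduction is at least $1/\rho$ times the optimum.

For computational statements, the input is a *listed prior*. This is the uniform distribution on a list of $\kappa$ games, each given as a table of rationals with $\mathrm{poly}(n)$ bits. One gap can be evaluated with $O(3^n)$ operations by dynamic programming.

Our lower bounds apply even if an algorithm's guarantees hold only for large $n$. They assume the randomized Exponential Time Hypothesis (rETH) [6, 10], by which no bounded-error algorithm decides 3SAT on $\nu$ variables in time $2^{o(\nu)}$.

## 3 Greedy Revelation and Its Guarantees

### 3.1 The Reduction as an Average of Packings

A revealed value raises some lower bounds and decreases some upper bounds. We describe both effects in the same terms.

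**Definition 4.** Each $T\in\mathcal K$ supplies two *pieces*: the *inner* piece $T$ of weight $v(T)$, and the *outer* piece $N\setminus T$ of weight $v(N)-v(T)$. Each $S\in\mathcal U$ defines two *tests*, both of *mass* $\alpha_S$.

- The *lower test* has *region* $S$. It admits any family of disjoint inner pieces in its region.
- The *upper test* has region $N\setminus S$. It admits any family of disjoint pieces in its region, at most one of them outer.

The *score* of a test is the largest weight of an admitted family. Its *span* is the size of the largest piece contained in its region, or $0$ if there is none.

The two scores are $\underline v_{\mathcal K}(S)$ and $v(N)-\overline v_{\mathcal K}(S)$. They lie in $[0,v(N)]$ and are non-decreasing in $\mathcal K$. By Proposition 1,
$$R_v(\mathcal K)=\sum_{\text{tests}}\text{mass}\cdot\text{score}.\tag{1}$$

Large pieces fit into few regions.

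**Lemma 2.** *Let $|\mathcal K|\le t$ and $b\ge1$. The tests of span at least $b$ have total mass at most $5n\log(2t)/b$. Consequently,*
$$\sum_{\text{tests}}\text{mass}\cdot\text{span}\le5n\log(2t)(1+\ln n).\tag{2}$$

*Proof.* We have
$$\alpha_X=(n+1)\int_0^1p^{|X|}(1-p)^{n-|X|}\,dp.\tag{3}$$
There are at most $2t$ pieces. A set containing each player independently with probability $1-y$ therefore contains a piece of size at least $b$ with probability at most $\min\{1,2te^{-by}\}$. Each $X$ is the region of at most two tests, each of mass $\alpha_X$. The mass in question is thus at most
$$2(n+1)\int_0^\infty\min\{1,2te^{-by}\}\,dy=\frac{2(n+1)(1+\ln2t)}b\le\frac{5n\log 2t}b.$$
Summing over $b=1,\dots,n$ gives (2). ∎

The next inequality replaces supermodularity of the gap.

**Lemma 3.** *Let $|\mathcal K|\le t$, $\mathcal K^*\subseteq\mathcal U$ and $b\ge1$. Then*
$$R_v(\mathcal K^*)\le\sum_{T\in\mathcal K^*}R_v(T\mid\mathcal K)+(b+1)R_v(\mathcal K)+\frac{5n\log2t}b\,v(N).$$

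*Proof.* By Lemma 2, the last term covers the tests whose span under $\mathcal K$ is at least $b$. Fix any other test, and let $P$ and $P^*$ be optimal families for $\mathcal K$ and $\mathcal K^*$.

Take a piece $A\in P^*$, supplied by $T\in\mathcal K^*$. Delete from $P$ the pieces that meet $A$. If $A$ is outer, also delete any outer piece of $P$. Adding $A$ now gives an admitted family. Revealing $T$ therefore raises the score by at least the weight of $A$ minus the deleted weight.

A piece of $P$ has fewer than $b$ players, so it is deleted for at most $b+1$ choices of $A$. Distinct pieces of $P^*$ come from distinct coalitions, since no region contains both $T$ and $N\setminus T$. Hence the weight of $P^*$ is at most the sum of the score increments over $T\in\mathcal K^*$, plus $b+1$ times the weight of $P$. All increments are non-negative, so summing over the tests proves the claim. ∎

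The last term in Lemma 3 is matched, up to a factor $O(n/b)$, by what random coalitions gain in every game.

**Lemma 4.** *Let $T$ be a uniformly random coalition of size $h=\lfloor n/2\rfloor$. For all $\mathcal K$ and $1\le t\le|\mathcal U|$,*
$$R_v(\mathcal K)+t\,\mathbb E_TR_v(T\mid\mathcal K)\ge\frac{\log2t}{300}\,v(N).$$

*Proof.* Let $T_1,\dots,T_t$ be independent copies of $T$, and let $\mu=\mathbb E\,v(T)$. The left side is the expectation of $R_v(\mathcal K)+\sum_jR_v(T_j\mid\mathcal K)$. In each test, the score under $\mathcal K$ plus its $t$ increments is at least the weight of any single admitted piece supplied by some $T_j$.

Fix $2\le a\le h$ and let $A$ be a uniformly random set of size $a$. Each $T_j$ contains $A$ with probability
$$\binom ha\Big/\binom na\ge\Big(\frac h{en}\Big)^a\ge7^{-a},$$
and avoids $A$ with at least this probability. Suppose $a\le2+\log_7t$. Then some $T_j$ contains $A$ with probability at least $1-e^{-1/49}\ge1/50$, and the same holds for avoiding $A$. In either case, by symmetry, the first such $T_j$ is a uniformly random set of size $h$, conditionally on its existence.

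The masses $\alpha_S$ of the sets of one size sum to $1$. So the lower tests at the sets $N\setminus A$ contribute at least $\mu/50$, and the upper tests at the sets $A$ contribute at least $(v(N)-\mu)/50$.

The number of available sizes $a$ is $\min\{h-1,\,1+\lfloor\log_7t\rfloor\}$. This is at least $\log(2t)/6$, using $h-1\ge(n+1)/6$ and $t\le2^n$. ∎

### 3.2 The Offline Algorithm

We combine the lemmas in a form that also allows inexact greedy steps.

**Proposition 5.** *Let a superadditive game $v$ and coalitions $T_1,\dots,T_t\in\mathcal U$ have any joint distribution with $0<V<\infty$. Put $\mathcal K_j=\{T_1,\dots,T_j\}$, and write $\mathcal K_{<j}=\{T_1,\dots,T_{j-1}\}$. Suppose that*
$$\mathbb ER_v(\mathcal K_t)\le g\quad\text{and}\quad\mathbb E\sum_{j=1}^tR_v(T\mid\mathcal K_{<j})\le g\ \text{ for every }T\in\mathcal U.$$
*Then*
$$g\ge\max\Big\{\frac{V\log2t}{600},\ \frac{\mathrm{OPT}_{\rm off}^2}{24nV\log2t}\Big\}\ge\frac{\mathrm{OPT}_{\rm off}}{120\sqrt n}.$$

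*Proof.* Apply Lemma 4 to $\mathcal K_{<j}$, average over $j$, and take expectations. This gives $2g\ge V\log(2t)/300$. Doing the same with Lemma 3 and an optimal family $\mathcal K^*$ gives
$$\mathrm{OPT}_{\rm off}\le(b+2)g+\frac{5nV\log2t}b.$$
Choose $b=10nV\log(2t)/\mathrm{OPT}_{\rm off}$, which is at least $10$. Then $\mathrm{OPT}_{\rm off}/2\le1.2\,bg$, which is the second bound. The last expression in the statement is the geometric mean of the two bounds. ∎

Offline Greedy [21] makes $t$ steps, each adding a coalition with the largest expected increment.

**Theorem 6.** *For every superadditive prior and every budget $t$, Offline Greedy with exact expectations has ratio $120\sqrt n$ for the offline problem. If the offline optimum removes a fraction $x$ of the gap, Offline Greedy removes at least*
$$\max\Big\{\frac{x^2}{48\log2t},\ \frac{\log2t}{600n}\Big\}.$$
*On a listed prior it runs in time $\kappa\,2^{O(n)}$, counting arithmetic operations.*

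*Proof.* At every step, the expected increment of a fixed $T$ is at most that of the chosen coalition. So Proposition 5 applies with $g=\mathbb ER_v(\mathcal K_t)$. Divide its bounds by $(n-2)V$ and use $n/2\le n-2\le n$. The algorithm evaluates at most $\kappa t2^n$ gaps. ∎

If expectations are estimated, and each step is within an additive $\xi$ of the best, the same proof loses $t\xi$ in the reduction.

### 3.3 Repeated and Online Revelation

Suppose the principal meets games $v_1,\dots,v_H$ one after another. She has no prior, and sees only the initial values and those she reveals.

**Corollary 7.** *There is a randomized strategy revealing at most $t$ values per game with the following property. For every sequence of superadditive games with $v_\tau(N)\le1$, fixed in advance, its expected average reduction is at least*
$$\frac1{120\sqrt n}\max_{|\mathcal K|\le t}\frac1H\sum_{\tau=1}^HR_{v_\tau}(\mathcal K)-3tn\sqrt{\frac{n2^n}H}.$$

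*Proof.* With $A$ actions and $H$ rounds of rewards in $[0,1]$ fixed in advance, the algorithm Exp3 has expected regret at most $3\sqrt{HA\ln A}$ [1]. Run $t$ independent copies on the action set $\mathcal U$. Copy $j$ chooses $T_j$ and receives $R_{v_\tau}(T_j\mid\mathcal K_{<j})/n$, which the revealed values determine.

The rewards available to copy $j$ depend only on the earlier copies, so the regret bound applies conditionally on those. Now use Proposition 5 with a uniformly random round. We may take $g$ to be the expected average reduction plus $3tn\sqrt{n2^n/H}$. ∎

Since $\mathrm{OPT}_{\rm on}\le(n-2)V$, Theorem 6 gives ratio $600n/\log2t$ for the online problem. A larger budget restores the offline ratio.

**Corollary 8.** *For a listed superadditive prior, there is a policy using $\kappa\,2^{O(n)}$ arithmetic operations, up to a factor $\log 2\kappa$, that reveals at most $t(1+\sqrt n\ln\kappa)$ values. Its expected reduction is at least $\mathrm{OPT}_{\rm on}/(720\sqrt n)$, where the optimum has budget $t$.*

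*Proof.* Let $\mathcal C$ be the part of the list consistent with the known values. While some coalition has its most common value in at most a $1-1/(t\sqrt n)$ fraction of $\mathcal C$, reveal it. Each step shrinks $\mathcal C$ by this factor, so there are at most $t\sqrt n\ln\kappa$ steps. Then run Offline Greedy with budget $t$ for the uniform prior on $\mathcal C$.

The possible final sets $\mathcal C$ partition the list, and $v(N)$ is constant on each. Fix one, and let $g$ be the average reduction of Offline Greedy on it. Answer the queries of an optimal deterministic online policy with the most common values in $\mathcal C$. All but a $1/\sqrt n$ fraction of $\mathcal C$ produce exactly this run. By Theorem 6, that policy's average reduction on $\mathcal C$ is at most
$$\mathrm{OPT}_{\rm off}(\mathcal C)+\sqrt n\,v(N)\le120\sqrt n\,g+600\sqrt n\,g.\qquad∎$$

## 4 Hardness of the Principal's Problems

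### 4.1 The Offline Problem

**Theorem 9.** *Assume rETH, and consider the offline problem for listed priors of at most $2^n$ supermodular games.*

1. *No algorithm running in time $2^{\mathrm{poly}(n)}$ has ratio $\sqrt n/\log^8n$.*
2. *For $0<\varepsilon\le1/2$, no algorithm running in time $2^{2^{n^{\varepsilon/5}}}$ has ratio $n^{1/2-\varepsilon}$.*

*Both statements hold even if the algorithm may reveal $n^ct$ values, for any constant $c$, and is compared with the optimum for budget $t$.*

In a *3CNF-5 formula*, each clause has three distinct variables and each variable occurs in five clauses. There are a constant $\varepsilon_0>0$ and a polynomial reduction from 3SAT to such formulas with the following property [7]. Satisfiable instances stay satisfiable. Unsatisfiable ones become *far*, meaning that every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

**Proposition 10.** *For each integer $c\ge0$ there is $\Gamma\ge1$ with the following property. Take a 3CNF-5 formula with $m$ clauses and integers $n$ and $k\ge7$. Put*
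$$r=\lceil\Gamma\log n\rceil,\qquad t=(mk)^r,\qquad d=\lceil\log t\rceil+1,$$
*and suppose $n\ge109k^2d^2$. In expected time $2^{O(n)}$, one can list at most $2^n$ supermodular $n$-player games such that:*

1. *if the formula is satisfiable, some family of at most $t$ coalitions removes a fraction $\Omega(1/(dk))$ of the gap;*
2. *if it is far, every family of at most $n^ct$ coalitions removes a fraction $O(d\log n/k^2)$.*

*The implied constants depend only on $c$.*

*Proof Sketch.* The players are arranged in $k\times k$ grids. A coalition asserts that a variable is true by taking a row, and false by taking a column. A random game rewards $k$ coalitions for satisfying $k$ overlapping tuples of clauses.

A satisfying assignment makes these coalitions disjoint, so their values add up in the lower game. For a far formula, any fixed family typically has only $O(1)$ disjoint members of positive value. All marginal contributions are $O(1/k)$, and (2) then bounds the reduction. Appendix A gives the full proof and derives Theorem 9. ∎

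The two fractions are roughly $1/k$ and $1/k^2$, for any admissible $k$. Under rETH, the square in Theorem 6 is therefore also necessary, up to factors polylogarithmic in $n$.

### 4.2 The Online Problem

**Theorem 11.** *Assume rETH. For all $0<\varepsilon<1$ and $a\ge2$ there is $C$ such that no online algorithm running in time $2^{n^a}$ has the following guarantee. Whenever a listed prior of at most $2^{n^2}$ supermodular games admits a policy of budget $t$ that removes at least a $1-\varepsilon$ fraction of the gap, the algorithm removes at least a $C\log^2n/n$ fraction with budget $t$.*

*Proof Sketch.* The game conceals a partition of the players into small blocks. Revealing the subsets of the blocks nearly closes the gap, but searching for the blocks directly is hopeless. The partition is split into shares, which are written into the low-order digits of certain values. Collecting every share within the budget amounts to solving a covering problem. Appendix B gives the full proof. ∎

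Under rETH, this excludes ratio $o(n/\log^2n)$ in time $2^{\mathrm{poly}(n)}$. It also excludes approximating the smallest *remaining* gap of the online problem within any constant factor in that time.

## 5 Conclusion

The greedy principal has a guarantee for every superadditive prior, although the utopian gap is not supermodular. Small revealed coalitions obstruct few others. Large ones affect only a small part of the gap, for which random revelations already compensate. Under rETH, the resulting ratios for the reduction, $\sqrt n$ offline and $n$ online at a fixed budget, are optimal in time $2^{\mathrm{poly}(n)}$ up to polylogarithmic factors.

**Future Work.** Both lower bounds use the uncertainty in the prior. Theorem 6 also applies to a single known game, but we do not know whether it is tight there. We also leave open the exact logarithmic factors, and whether priors invariant under permutations of the players admit a constant ratio.

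## Appendix A. Hardness of the Offline Problem

We use two standard closure rules, both immediate from the marginal contributions:

- Sums and products of non-negative, non-decreasing, supermodular functions are again of this kind.
- A non-decreasing convex function of a non-decreasing supermodular function is supermodular.

We also use Rao's concentration bound [16]. Suppose a two-prover one-round game has value at most $1-\gamma$. In its $r$-fold parallel repetition, any pair of strategies wins at least $(1-\gamma/2)r$ coordinates with probability at most $2e^{-\Omega(r)}$. The constant depends only on $\gamma$ and the number of answers.

We apply this to the *clause game*. The verifier picks a uniform variable $x$ and two independent uniform clauses containing it. Each prover receives one clause and returns one of its seven satisfying assignments. They win if they agree on all common variables.

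For a far formula, this game has value at most $1-\varepsilon_0/3$. To see this, let $\sigma(x)$ be the second prover's value for $x$ in a random clause containing $x$. Every outcome of $\sigma$ violates at least an $\varepsilon_0$ fraction of the clauses. On each violated clause, the first prover differs from $\sigma$ in at least one of the three variables.

### A.1 The Construction

Fix the constants
$$\delta=\varepsilon_0/400,\qquad J=\lceil2/\delta\rceil,\qquad\eta=1/(16J^2),$$
and let $\psi(x)=(x-1+\eta)_+/\eta$. Note that $\eta\le\delta$ and $\psi(1)=1$.

Join two variables if they share a clause. This graph has degree at most $10$. We can therefore color the variables with $101$ colors so that distinct variables at distance at most two have different colors.

**Players.** For each *position* $j\in[r]$ and each color, take a $k\times k$ grid of players. Take $M=8kd^2$ further disjoint *tag lines* of $k$ players each. This uses $101rk^2+8k^2d^2\le n$ players, and the others are null players.

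A *line* is a row, a column or a tag line. For a line $\Lambda$, put
$$f_\Lambda(S)=\psi(|S\cap\Lambda|/k)\in[0,1].$$
We say that $S$ *fills* $\Lambda$ if $f_\Lambda(S)>0$, that is, if $S$ misses fewer than $\eta k$ of its players. Disjoint coalitions cannot fill the same line.

**Profiles.** A *profile* is a tuple $z=(C_1,\dots,C_r,a_1,\dots,a_r)$ of clauses $C_j$ and indices $a_j\in[k]$. There are $t$ profiles. Each has a *tag*, a non-empty set of at most $d$ tag lines, chosen below.

For a variable $y$ of $C_j$, consider the grid of position $j$ and the color of $y$. Let $\Lambda_z(j,y,1)$ be its row $a_j$, and $\Lambda_z(j,y,0)$ its column $a_j$. Define
$$h_{z,j}=\sum_{\sigma\text{ satisfying }C_j}\ \prod_{y\in C_j}f_{\Lambda_z(j,y,\sigma(y))},\qquad v_z=\psi\Big(\frac1r\sum_{j=1}^rh_{z,j}\Big)\prod_{\Lambda\in\operatorname{tag}(z)}f_\Lambda.$$
Here $\sigma$ runs over the seven satisfying assignments of the variables of $C_j$.

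By the closure rules, $v_z$ is supermodular. It vanishes on singletons, and $1\le v_z(N)\le7/\eta$. One player changes each $f_\Lambda$ by at most $1/(\eta k)$, and affects at most one factor of each product of lines. So all marginal contributions in $v_z$ are at most $7/(\eta^2k)$.

**The prior.** Draw uniform variables $x_1,\dots,x_r$ and uniform permutations $\pi_1,\dots,\pi_r$ of $[k]$, all independently. For $i\in[k]$ and $j\in[r]$, independently draw a uniform clause $C_{ij}$ containing $x_j$. Set
$$z_i=(C_{i1},\dots,C_{ir},\pi_1(i),\dots,\pi_r(i)).$$
These $k$ profiles are distinct, and each is uniformly distributed. Call $i$ *active* if the tag of $z_i$ shares no line with the other $k-1$ tags. The game is
$$v=\sum_{i\text{ active}}v_{z_i}.$$
There are at most $t(5k)^{kr}\le2^n$ equally likely outcomes. Each player affects at most two summands, so all marginal contributions in $v$ are at most $\lambda=14/(\eta^2k)$.

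**Tags.** We fix tags with two properties.

- **(T1)** Any set of at most $M/2$ tag lines contains the tags of fewer than $2M$ profiles.
- **(T2)** The expected number of active indices is at least $k/2$.

To find them, form each tag from $d$ independent uniform tag lines. A tag lies in a given set of at most $M/2$ lines with probability at most $2^{-d}\le1/(2t)$. So (T1) fails with probability at most $2^M\binom t{2M}(2t)^{-2M}\le2^{-M}$.

An index is inactive with probability at most $kd^2/M=1/8$. By Markov's inequality, (T2) fails with probability at most $1/4$. Both properties can be checked in time $2^{O(n)}$, and we resample until they hold. Then $k/2\le V\le7k/\eta$, so the expected initial gap is $\Theta(nk)$.

### A.2 Satisfiable Formulas

Let $\sigma$ satisfy the formula. For each profile $z$, reveal the union $B_z$ of its tag lines and all lines $\Lambda_z(j,y,\sigma(y))$. Then $v_z(B_z)\ge1$ and $|B_z|\le(d+3r)k\le4dk$.

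The coalitions $B_{z_i}$ with $i$ active are pairwise disjoint. Their tags are disjoint by definition. If two of them use the same grid, then by the coloring they use it for the same variable. They therefore take two rows or two columns, and the indices differ.

The lower game at $S$ is thus at least the number of these coalitions inside $S$. By (3),
$$\sum_{B_z\subseteq S\ne N}\alpha_S=\frac{n+1}{|B_z|+1}-1\ge\frac n{8dk}.$$
By (T2), the expected reduction is at least $n/(16d)$. This proves part 1 of Proposition 10.

### A.3 Far Formulas

Fix $\mathcal K$ with $|\mathcal K|\le n^ct$.

**Lemma 12.** *If $\Gamma$ is large enough, then with probability at least $1-2/n$, the family $\mathcal K$ has at most $J+1$ pairwise disjoint members of positive value.*

*Proof.* Call a coalition *wide* if it fills more than $M/2$ tag lines. The *list* of a profile $z$ consists of the members of $\mathcal K$ that are not wide and fill every line in the tag of $z$.

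By (T1), the average list has at most $2Mn^c\le2n^{c+1}$ members. So, except with probability $1/n$, the lists of $z_1,\dots,z_k$ all have at most $L=2n^{c+3}$ members. For $e\in[L]$, let $B_e(z)$ be the $e$-th member of the list of $z$, or $\emptyset$ if there is none. This is a fixed function of $z$.

Fix $i\ne i'$ and $e,e'\in[L]$. Write $B=B_e(z_i)$ and $B'=B_{e'}(z_{i'})$. We say that $B$ *claims* $y=\beta$ at position $j$ if it fills $\Lambda_{z_i}(j,y,\beta)$, and likewise for $B'$ with $z_{i'}$. Position $j$ is

- *ambiguous* for $B$ if $B$ claims both values of some variable there;
- *split* for $B$ if $B$ claims both values of $x_j$ there;
- a *clash* if $B$ and $B'$ claim opposite values of some variable there.

The *answer* of $B$ at $j$ is the first satisfying assignment of $C_{ij}$ whose three values $B$ claims. If there is none, it is a fixed satisfying assignment. We show that each of three events has probability at most $2e^{-\Omega(r)}$.

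**(E1)** *$B$ and $B'$ are disjoint and have at least $16\eta r$ clashes.*

Say that $B$ has a *hole* at $j$ if it fills one of the six lines $\Lambda_{z_i}(j,\cdot,\cdot)$ but misses the $\pi_j(i')$-th player of that line. Given $z_i$, the set $B$ is fixed, and the indices $\pi_j(i')$ are independent and uniform on $k-1$ values. Holes therefore occur independently, each with probability at most $6\eta k/(k-1)\le7\eta$.

By Hoeffding's inequality, $B$ has at least $8\eta r$ holes with probability at most $e^{-2\eta^2r}$. The same holds for $B'$, with $i$ and $i'$ exchanged. At a clash, a row filled by one set crosses a column filled by the other. If the sets are disjoint, one of them misses the crossing player and so has a hole.

**(E2)** *$B$ has at least $4\delta r$ ambiguous positions but fewer than $\delta r$ split positions.*

Given $z_i$, the variables $x_j$ are independent and uniform in the clauses $C_{ij}$. Each ambiguous position is thus split with probability at least $1/3$, independently. Hoeffding's inequality gives the bound $e^{-2\delta^2r/9}$.

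**(E3)** *The answers of $B$ and $B'$ disagree on a common variable in at most $\varepsilon_0r/6$ positions.*

Given the permutations, the answers of $B$ depend only on $(C_{ij})_j$, and those of $B'$ only on $(C_{i'j})_j$. They are strategies for the repeated clause game, so Rao's bound applies.

There are at most $k^2L^2=n^{O(1)}$ choices of $(i,i',e,e')$. For large $\Gamma$, with probability at least $1-2/n$, all $k$ lists are short and none of the events occurs. Assume this, and take pairwise disjoint members of $\mathcal K$ of positive value.

At most one of them is wide. Assign each other member $B$ an index $i$ with $v_{z_i}(B)>0$. Then $B$ is in the list of $z_i$. Distinct members get distinct indices, because they cannot fill the same tag line. By (E1), any two of them have fewer than $16\eta r$ clashes.

*Fewer than $J$ of them have $\delta r$ or more split positions.* A position split for two members is a clash. The split positions of $J$ such members would therefore have a union of size at least $J\delta r-\binom J2\,16\eta r>r$, which is impossible.

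*At most one has fewer than $\delta r$ split positions.* By (E2), such a member $B$ has fewer than $4\delta r$ ambiguous positions. We have $h_{z_i,j}(B)\le7$ at ambiguous positions and $h_{z_i,j}(B)\le1$ elsewhere. Positive value requires $\sum_jh_{z_i,j}(B)>(1-\eta)r$. Hence $h_{z_i,j}(B)=0$ at fewer than $(\eta+24\delta)r$ positions.

The answers of two such members can disagree only at a clash, or where one of their functions $h$ vanishes. That accounts for fewer than $(18\eta+48\delta)r\le66\delta r\le\varepsilon_0r/6$ positions, so (E3) would occur.

In total, there are at most $1+(J-1)+1=J+1$ members. ∎

Every piece $A$, inner or outer, has weight at most $\lambda|A|$. On the event of Lemma 12, an admitted family has at most $J+2$ pieces of positive weight. So every score is at most $(J+2)\lambda$ times the span. Since $\log(2n^ct)=O(d)$, (1) and (2) give
$$R_v(\mathcal K)=O(nd\log n/k).$$
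The complementary event adds at most $(2/n)\cdot n\cdot7k/\eta=O(n/k)$ to the expectation. Dividing by $\Theta(nk)$ proves part 2 of Proposition 10. ∎

### A.4 Proof of Theorem 9

Convert a 3SAT instance on $\nu$ variables into a 3CNF-5 formula with $m\le\nu^{O(1)}$ clauses. For a number $n$ chosen below, put
$$\bar d=\lceil r\log(mn)\rceil+1,\qquad k=\lfloor\sqrt n/(11\bar d)\rfloor.$$
Then $d\le\bar d$ and $n\ge109k^2d^2$. Both choices below give $k\ge7$ for large $\nu$. The two fractions in Proposition 10 differ by a factor
$$\Omega\Big(\frac k{d^2\log n}\Big)=\Omega\Big(\frac{\sqrt n}{\bar d^{\,3}\log n}\Big).\tag{4}$$

Suppose an algorithm has ratio asymptotically smaller than (4). Let $y=\Omega(1/n)$ be the upper bound in part 2. On a far formula, no output removes more than a fraction $y$. On a satisfiable formula, the expected fraction is at least $2y$, so a run exceeds $y$ with probability at least $y$. Making $n^2$ runs, and evaluating each output in time $2^{O(n)}$, decides the instance with bounded error.

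For part 1, let the running time be $2^{n^a}$ with $a\ge1$, and take $n=\lceil\nu^{1/(2a)}\rceil$. Then $\bar d=O(\log^2n)$, so (4) is $\Omega(\sqrt n/\log^7n)$. The total time is $2^{O(\sqrt\nu)}$.

For part 2, take $n=\lceil(\log\nu)^{4/\varepsilon}\rceil$. Then $\bar d=O(n^{\varepsilon/4}\log n)$, so (4) is $\Omega(n^{1/2-3\varepsilon/4}/\log^4n)$. Since $n^{\varepsilon/5}=o(\log\nu)$, the total time is $2^{\nu^{o(1)}}$.

Both cases contradict rETH. ∎

## Appendix B. Hardness of the Online Problem

We prove Theorem 11. Implied constants may depend on $\varepsilon$ and $a$, and $\nu$ is large.

Feige's reduction for maximum coverage [7, Section 5] maps a 3SAT instance on $\nu$ variables, in polynomial time, to sets $X_1,\dots,X_m\subseteq E$ and an integer $q\le m$. If the instance is satisfiable, some $q$ sets cover $E$. Otherwise, any $q$ sets cover at most $0.64|E|$ elements. We may assume $q\ge\sqrt\nu$, since otherwise exhaustive search takes time $2^{o(\nu)}$.

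### B.1 The Construction

Put
$$c=\lceil4/\varepsilon\rceil,\qquad\theta=2^{-10c}/c,\qquad s=\lfloor\log q/(2c)\rfloor.$$
Let $n$ be the largest multiple of $cs$ that is at most $\nu^{1/(8a)}$. Then $n\le q^{1/4}$, and $m$ and $|E|$ are polynomial in $n$. The budget is
$$t=q+n2^{cs}\le q+q^{3/4}\le1.04\,q.$$

**The hidden partition.** Fix a partition of $N$ into blocks of size $cs$, and let $\mathcal P_\pi$ be its image under a permutation $\pi$. Define
$$h_\pi(S)=\sum_{Q\in\mathcal P_\pi}(|S\cap Q|-s)_+,$$
$$w_\pi(S)=\max\{|S|-\theta n,\ h_\pi(S)\},\qquad w_0(S)=(|S|-\theta n)_+.$$

The function $h_\pi(S)-|S|+\theta n$ is supermodular and non-increasing. Its positive part is supermodular, by the second closure rule of Appendix A applied to complements. Adding $|S|-\theta n$ shows that $w_\pi$ is supermodular.

Since $h_\pi(S)\le(1-1/c)|S|$, we have $w_\pi(S)=w_0(S)$ whenever $|S|\ge c\theta n$. For a smaller $S$, the two values differ only if $S$ meets some block in more than $s$ players. Thus, for fixed $S$ and uniform $\pi$,
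$$\Pr[w_\pi(S)\ne w_0(S)]\le n\binom{cs}s(c\theta)^s\le n2^{-9cs}\le\frac1{tn}.\tag{5}$$
The last step uses $2^{cs}\ge2^{-c}\sqrt q$.

**The prior.** Let $D=\lceil2\log n\rceil$. Independently draw uniform elements $e_1,\dots,e_D\in E$ and uniform permutations $\pi_1,\dots,\pi_D$ of $N$. Put $\pi=\pi_1\circ\dots\circ\pi_D$.

Fix distinct coalitions $S_1,\dots,S_m$ of size $\lfloor n/2\rfloor$. Let $\xi(S_i)\in[0,1/2]$ be a number with $\mathrm{poly}(n)$ bits that encodes the set
$$\{(j,\pi_j):e_j\in X_i\},$$
and let $\xi=0$ elsewhere. The game is
$$v=w_\pi+p,\qquad p(S)=n^{-3}\Big(\binom{|S|}2+\xi(S)\Big).$$

The second differences of $\binom{|S|}2$ equal $1$, and those of $\xi$ are at least $-1$. So $p$ and $v$ are supermodular. Also $0\le p\le1/n$, singletons have value zero, and $v(N)$ is a fixed number in $[n/2,n]$. The list has $(n!\,|E|)^D\le2^{n^2}$ entries.

### B.2 Satisfiable Instances

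Reveal the $q$ coalitions $S_i$ that correspond to a cover. Since $w_\pi(S_i)=w_0(S_i)$, their values disclose $\xi(S_i)$, hence every $\pi_j$, and hence $\pi$. Next reveal all subsets of all blocks, which takes at most $n2^{cs}$ queries.

For every $S$, we now have $\underline v(S)\ge h_\pi(S)\ge|S|-n/c$. Therefore
$$\overline v(S)-\underline v(S)\le v(N)-\underline v(N\setminus S)-\underline v(S)\le2n/c\le\varepsilon\,v(N).$$
This policy removes at least a $1-\varepsilon$ fraction of the gap.

### B.3 Unsatisfiable Instances

By averaging over subfamilies of size $q$, any $t$ of the sets $X_i$ cover at most $1.04\cdot0.64\,|E|<2|E|/3$ elements.

It suffices to treat a deterministic policy, extended arbitrarily to histories outside the prior. Run it on the *decoy* game $v_0=w_0+p$. Call $j$ *found* once the policy has revealed some $S_i$ with $e_j\in X_i$. Let $Y$ be the number of indices not yet found. Let $u\ge1/3$ be the fraction of $E$ outside the sets $X_i$ queried so far.

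Given the history, the elements $e_j$ with $j$ not found are independent and uniform on that uncovered part. When a query changes $u$ to $u'$, the new value $Y'$ is therefore binomial with parameters $Y$ and $u'/u$. It follows that
$$\mathbb E\Big[\Big(1-\frac1{3u'}\Big)^{Y'}\ \Big|\ \text{history}\Big]=\Big(1-\frac1{3u}\Big)^Y.$$
This non-negative martingale starts at $(2/3)^D\le1/n$ and equals $1$ when $Y=0$. So all indices are found with probability at most $1/n$.

If some index is never found, then $\pi$ is uniform given the whole run. By (5), the conditional probability that $v$ and $v_0$ differ on some revealed coalition is then at most $1/n$. Hence, with probability at least $1-2/n$, the runs on $v$ and $v_0$ coincide and give the same reduction.

It remains to bound the reduction in $v_0$. Under $w_0$, every piece has weight at most its size, and at most $1/\theta$ disjoint inner pieces have positive weight. The superadditive game $p$ adds at most $2/n$ to the weight of an admitted family. So every score is at most $(1+1/\theta)\cdot\text{span}+2/n$. By (1) and (2), the reduction is
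$$O(n\log t\log n)=O(n\log^2n).$$
The initial gap is $\Theta(n^2)$. Including the exceptional event, every policy removes a fraction at most $C'\log^2n/n$, for some constant $C'\ge1$.

Take $C=2C'$, and suppose an algorithm has the guarantee in Theorem 11. Simulate it on $n^3$ independent games from the prior and average the fractions removed. By Hoeffding's inequality, this separates satisfiable from unsatisfiable instances with bounded error. The total time is $2^{O(n^a)}=2^{o(\nu)}$, contradicting rETH. ∎
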